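# What is the boundary worth in soap film smoothing? The case of zero boundary values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A soap film smoother must be given the boundary of its region. We determine what this information is worth when the function vanishes on the boundary, has integrated squared Laplacian at most one, and is observed with Gaussian noise at $n$ uniformly random points of a region in the unit square. Risk is worst case mean square error at those points. We show (i) that a nonlinear estimator which is never given the region attains the exact asymptotic minimax risk, of order $n^{-2/3}$, on every fixed region whose boundary has zero area; (ii) that the soap film, given the region and the best non-random smoothing parameter, is asymptotically worse by the factor $(3\pi/8)^{2/3}\approx1.12$; (iii) that over regions of area at least $1/2$ with at most $k\ge1$ islands, the best linear smoother not given the region has risk of exact order $\{\min(k,\log n)/n\}^{1/2}/\log n$; (iv) that without islands this becomes $n^{-\alpha+o(1)}$, where $\alpha\in(0.583,0.594)$ is determined by the universal integral means spectrum of conformal maps. The estimator in (i) is not computationally practical.

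**Keywords:** Finite window smoothing, harmonic measure, leakage, linear smoother, minimax risk, thin plate spline.

# 1 Introduction

This paper asks how much is gained, when smoothing over a complicated planar region, by knowing where its boundary lies. Wood, Bravington and Hedley (2008) consider the density of sole eggs in the Bristol Channel, which is zero at the shore. A thin plate spline carries high densities right up to the land. Their soap film smoother removes this leakage by building the coastline into its basis and penalty.

Call an estimator *blind* if it uses the data but no map. The data locations may reveal large land masses, but they say nothing about a sufficiently narrow peninsula or small island. For zero boundary values and uniformly random locations, we consider three questions.

1. How far can the soap film be improved by an estimator which knows the region?
2. How much of this performance is available to a blind estimator?
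3. How much is available to a blind *linear* smoother, such as any basis-penalty smoother with preset smoothing parameters?

Classical theory answers the first question: the asymptotic worst case risk can be reduced by about 10%, and no more. Our main results answer the other two. On every fixed region with boundary of zero area, a blind estimator achieves all of this improvement, so the map is asymptotically worth nothing. For linear smoothers, in the worst case over regions, it is worth a power of $n$. We identify that power, and show that a single island changes it.

Rates for Laplacian penalties on a known domain are studied by Arnone et al. (2022) and Doumèche (2026). Korostelev and Tsybakov (1993) treat unknown edges under regularity assumptions on the edge. The gap between linear and nonlinear estimation over Besov classes is well known (Donoho and Johnstone, 1998). So is the fact that solutions of Poisson's equation on Lipschitz domains have more Besov than Sobolev regularity (Dahlke and DeVore, 1997). We use both ideas, but require estimates that are uniform over arbitrary regions. We know of no earlier answer to questions 2 or 3.

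We first describe the model and the physical reason for the results, and then derive the necessary potential theory. Next we construct the blind estimator and compare it with linear smoothers. Finally we exhibit the regions on which linear smoothers fail.

# 2 The physical and statistical model

A *region* is a non-empty open subset $\Omega$ of $Q=(0,1)^2$. Its area is $|\Omega|$, and its *islands* are the bounded components of $\mathbb R^2\setminus\Omega$. For $\rho\in L^2(\Omega)$, let $G_\Omega\rho\in H^1_0(\Omega)$ solve $-\Delta f=\rho$, where $\Delta$ is the Laplacian. Both $f$ and $\rho$ are extended by zero. Writing $\|\cdot\|$ for the $L^2$ norm, the unit ball of the soap film penalty is
$$\mathcal F(\Omega)=\{G_\Omega\rho:\|\rho\|\le1\}.$$
The Green function satisfies $0\le G_\Omega(x,y)\le(2\pi)^{-1}\log(2/|x-y|)$, so these functions are uniformly bounded.

The data are $z_i=f(x_i)+\epsilon_i$ for $i=1,\ldots,n$, with the $x_i$ uniform on $\Omega$, the $\epsilon_i$ standard normal, and all independent. Bold symbols denote vectors of values at the $x_i$. We write $|\mathbf v|$ for Euclidean length, $\|\mathbf v\|_n^2=|\mathbf v|^2/n$, and
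$$\mathcal R(\hat{\mathbf f},\Omega)=\sup_{f\in\mathcal F(\Omega)}\mathbb E\|\hat{\mathbf f}-\mathbf f\|_n^2 .$$
The soap film smoother $\hat{\mathbf f}_\lambda$ minimizes $\|\mathbf z-\mathbf g\|_n^2+\lambda\|\rho\|^2$ over $g=G_\Omega\rho$. Constants $c,C>0$ are absolute unless indicated otherwise, and may change from line to line. The disc with centre $x$ and radius $r$ is $D(x,r)$.

Think of $f$ as a film under pressure $\rho$, held at height zero by a wire along the coast. The wire pulls back on the film, and its total pull balances the total pressure, however long the wire is. We may therefore forget the wire and regard its pull as a second load, no larger than the first. This load is very concentrated, which matters for a linear smoother. A nonlinear estimator needs only the bound on its total size.

# 3 Theory of the boundary load

Let $\tilde f$ be the unitary Fourier transform of $f$, and put $\eta_R(f)=\int_{R\le|\xi|\le2R}|\tilde f(\xi)|^2d\xi$.

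**Lemma 1 (The boundary load).** Let $u=G_\Omega\rho$, where $\rho\ge0$ and $\|\rho\|\le1$. Then $\Delta u=\nu-\rho$ on $\mathbb R^2$, where $\nu$ is a non-negative measure on $\partial\Omega$ of mass $\int\rho\le1$. Let $S$ be a square of side $t\le1/2$, and $3S$ the concentric square of side $3t$. Then
$$\nu(S)\le C\int_{3S}(t^{-2}u+\rho),\qquad \nu\{D(x,t)\}\le \frac{C}{\log(1/t)} .\tag{1}$$
If $\Theta(t)=\sum_S\nu(S)^2$, the sum being over a grid of squares of side $t$, then
$$\eta_R(u)\le CR^{-2}\Theta(1/R)+CR^{-4}.\tag{2}$$

*Proof.* Let $\phi\ge0$ be smooth. Test the equation for $u$ with $\phi\min(u/\varepsilon,1)$, drop the non-negative term involving $|\nabla u|^2$, and let $\varepsilon\to0$. This gives $\int\nabla u\cdot\nabla\phi\le\int\rho\phi$. Hence $\nu=\Delta u+\rho$ is a non-negative measure. It vanishes off $\partial\Omega$, and
$$\int\phi\,d\nu=\int u\Delta\phi+\int\rho\phi .$$
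Taking $\phi=1$ gives its mass, and a cut-off between $S$ and $3S$ gives the first part of (1). For the second part, use mollifications of $\phi(y)=\min\{1,\log^+(1/|y-x|)/\log(1/t)\}$. Both $\|\phi\|$ and the total variation of $\Delta\phi$ are at most $C/\log(1/t)$, while $u\le C$.

Finally, convolve $\nu$ with the uniform density on $D(0,1/(2R))$. The result has squared norm at most $CR^2\Theta(1/R)$, and the Fourier multiplier of the convolution exceeds $1/2$ for $|\xi|\le2R$. Since $|\xi|^2\tilde u=\tilde\rho-\tilde\nu$, (2) follows. □

The measure $\nu$ is the classical balayage of $\rho$. Splitting $\rho$ into positive and negative parts shows that, for every region and every $f\in\mathcal F(\Omega)$, the measure $\Delta f$ has total variation at most 2. We next count such functions.

**Lemma 2 (Entropy).** Let $E\subset\bar Q$ be a non-empty finite union of closed dyadic squares. Let $\mathcal M(E)$ consist of the $g\in L^2$ which vanish off $\bar Q$ and for which $\Delta g$ is a signed measure on $E$ of total variation at most 4. For all $\delta$ below a threshold depending on $E$, $\mathcal M(E)$ has a $\delta$-net in $L^2$ with log cardinality at most $C|E|^{1/2}/\delta$.

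*Proof.* We use the standard entropy bound for Besov bodies (see Birgé and Massart, 2000). It says that the arrays whose $j$th row, $j\ge0$, has $O(4^j)$ entries and $\ell_1$ norm at most $2^{-j}$ have a $\delta$-net in $\ell_2$ with log cardinality $O(1/\delta)$.

Take an orthonormal basis of bounded, compactly supported wavelets $2^j\psi(2^jx-l)$, $j\ge0$, orthogonal to quadratics, together with the scaling functions at level 0. Let $\Gamma_0(x)=(2\pi)^{-1}\log|x|$. Then $g=\Gamma_0*\Delta g$, and Taylor expansion gives $|\Gamma_0*\psi(x)|\le C(1+|x|)^{-3}$. The wavelet coefficients of $g$ are
$$2^{-j}\int(\Gamma_0*\psi)(2^jy-l)\,d(\Delta g)(y),$$
so their $\ell_1$ norm at level $j$ is at most $C2^{-j}$.

Choose $m$ with $4^{-m-1}<|E|\le4^{-m}$, and $s>0$ such that the $2s$-neighbourhood of $E$ has area at most $2|E|$. For large $j$, at most $C4^{j-m}$ wavelets have supporting squares within distance $s$ of $E$. After shifting the level by $m$, their coefficients lie in $C2^{-m}$ times a Besov body.

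On the other supports the third derivatives of $g$ are $O(s^{-3})$. The corresponding coefficients, of which $O(4^j)$ are non-zero, are $O(s^{-3}2^{-4j})$. For large $j$ their $\ell_1$ norm is at most $2^{-m}2^{-j}$. Each group therefore has entropy at most $C2^{-m}/\delta$. The finitely many remaining coefficients are bounded and contribute $O(\log(1/\delta))$. □

# 4 Construction of a blind smoother

## 4.1 Known regions

We first need a benchmark. Put
$$a=\frac{|\Omega|^{1/2}}{4\pi},\qquad p(\Omega)=\min_{q>0}\Big(q+\frac{a}{3\sqrt q}\Big)=\Big(\frac{3a^2}{4}\Big)^{1/3}.$$
The following is an application of Pinsker (1980). Carter, Eagleson and Silverman (1992) make the analogous comparison for splines in one dimension.

**Theorem 1 (Known regions).** For every fixed region, as $n\to\infty$,
$$\liminf n^{2/3}\inf_{\hat{\mathbf f}}\mathcal R(\hat{\mathbf f},\Omega)\ge p(\Omega),\qquad n^{2/3}\inf_{\lambda>0}\mathcal R(\hat{\mathbf f}_\lambda,\Omega)\to(3\pi/8)^{2/3}p(\Omega).$$
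The first infimum is over all estimators, which may depend on $\Omega$. Also, $\lambda=n^{-2/3}$ gives $\mathcal R(\hat{\mathbf f}_\lambda,\Omega)\le Cn^{-2/3}$ for all $n$ and $\Omega$.

*Proof.* For later use we start with any region $P\subset\Omega$. Let $g_i=G_P(x_i,\cdot)$ and $\hat\Sigma=n^{-1}\sum_i g_i\otimes g_i$. The non-zero eigenvalues $\hat\kappa_j$ of $\hat\Sigma$ are those of the matrix $\mathbf K_P=(\langle g_i,g_j\rangle/n)$.

Let $\mu_j,e_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $P$. By Weyl's law, $\Sigma=\mathbb E\hat\Sigma=G_P^2/|\Omega|$ has eigenvalues
$$\kappa_j=(|\Omega|\mu_j^2)^{-1}\sim(a_P/j)^2,\qquad a_P=a|P|/|\Omega|.$$
The Dirichlet heat kernel is dominated by that of the plane, so $\sum_{\mu_j\le T}e_j(x)^2\le CT$. Consequently both $\#\{j:\kappa_j>\lambda\}$ and $\langle g_i,(\Sigma+\lambda)^{-1}g_i\rangle$ are at most $C\lambda^{-1/2}$. By concavity,
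$$\sum_j\frac{\hat\kappa_j}{\hat\kappa_j+\lambda}\le\sum_j\min\Big(1,\frac{\langle e_j,\hat\Sigma e_j\rangle}{\lambda}\Big)\le C\lambda^{-1/2}.\tag{3}$$
Moreover $(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$ has expected squared Hilbert–Schmidt norm at most $C/(n\lambda)$.

Now take $\lambda=qn^{-2/3}$ with $q$ fixed. Then $\hat M=\lambda(\hat\Sigma+\lambda)^{-1}$ differs from $\lambda(\Sigma+\lambda)^{-1}$ by $o_p(1)$ in operator norm. If $w$ is continuous on $[0,\infty]$ and $0\le w(t)\le t/(1+t)$, it follows that
$$\lambda^{1/2}\,\mathbb E\sum_jw(\hat\kappa_j/\lambda)^2\to a_P\int_0^\infty w(s^{-2})^2ds.\tag{4}$$
Indeed, the terms with $j\le T\lambda^{-1/2}$ form an approximate Riemann sum. By (3) the others contribute $O(T^{-2})+o_p(1)$, and bounded convergence applies.

Let $P=\Omega$. Given the locations, the squared bias of the soap film at $G_\Omega\rho$ is $\lambda\langle\rho,\hat M(I-\hat M)\rho\rangle\le\lambda/4$. With (3) this proves the uniform bound. The value $\lambda/4$ is attained asymptotically by $\rho=e_j$ with $\kappa_j/\lambda\to1$. So (4), with $w(t)=t/(1+t)$, gives
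$$n^{2/3}\mathcal R(\hat{\mathbf f}_\lambda,\Omega)\to\frac q4+\frac{\pi a}{4\sqrt q}.$$
The minimum over $q$ is $(3\pi/8)^{2/3}p(\Omega)$. Bias increases and variance decreases with $\lambda$, so a finite grid of values of $q$ justifies interchanging the infimum and the limit.

For the lower bound, Pinsker's theorem states that the minimax squared error for estimating $\theta$ from independent $y_j\sim N(\theta_j,1/n)$, subject to $\sum\theta_j^2/\kappa_j\le1$, is asymptotic to $p(\Omega)n^{-2/3}$. Restricting to $j\le N=\lfloor n^{2/5}\rfloor$ changes this by at most $\kappa_N=o(n^{-2/3})$.

For such $\theta$, the function $f=|\Omega|^{1/2}\sum_{j\le N}\theta_je_j$ belongs to $\mathcal F(\Omega)$. The empirical Gram matrix of the $|\Omega|^{1/2}e_j$ has expected squared Frobenius distance $O(N^2/n)$ from $I$. It is thus within $\varepsilon$ of $I$ with probability tending to one. On that event the data can be simulated by adding noise to an observation from $N(\theta,I/\{(1+\varepsilon)n\})$. Also, projecting any estimate onto the span of these functions gives a $\hat\theta$ with $\|\hat{\mathbf f}-\mathbf f\|_n^2\ge(1-\varepsilon)|\hat\theta-\theta|^2$. Apply Pinsker's bound and let $\varepsilon\to0$. □

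## 4.2 Unknown regions

**Theorem 2 (Blind smoothing).** There is an estimator $\hat{\mathbf f}$, depending only on the pairs $(x_i,z_i)$, such that

1. $\mathcal R(\hat{\mathbf f},\Omega)\le C|\Omega|^{-1}n^{-2/3}$ for every region and every $n$; and
2. $n^{2/3}\mathcal R(\hat{\mathbf f},\Omega)\to p(\Omega)$ for every fixed region with $|\partial\Omega|=0$.

*Proof.* We use the following aggregation theorem of Bellec (2018). Suppose that $\mathbf z\sim N(\mathbf f,I)$, and that finitely many estimators $\hat{\mathbf f}_j=\mathbf A_j\mathbf z+\mathbf c_j$ have $\|\mathbf A_j\|_{\rm op}\le1$ and prior probabilities $\pi_j$. Then a convex combination $\hat{\mathbf f}$ of them, with weights computed from the data, satisfies
$$\mathbb E\|\hat{\mathbf f}-\mathbf f\|_n^2\le\min_j\big\{\mathbb E\|\hat{\mathbf f}_j-\mathbf f\|_n^2+Cn^{-1}\log(e/\pi_j)\big\}.\tag{5}$$

List all quadruples $(P,E,q,r)$ in which $E$ is as in Lemma 2, $P$ is empty or the interior of another such set, and $q,r$ are positive rationals. Start the list with $(\emptyset,\bar Q,1,1)$. For the $m$th quadruple, $m\le n$, put $\lambda=qn^{-2/3}$ and $\delta=rn^{-1/3}$. Let $\mathcal N_m$ be a smallest $\delta$-net of $\mathcal M(E)$, and define
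$$\mathbf A_m=w(\mathbf K_P/\lambda),\qquad w(t)=(1-t^{-1/2})_+,$$
with $\mathbf A_m=0$ if $P$ is empty. The candidate estimators are $\mathbf b+\mathbf A_m(\mathbf z-\mathbf b)$ for $b\in\mathcal N_m$, with prior probabilities proportional to $2^{-m}/|\mathcal N_m|$. Aggregate them conditionally on the locations. Nothing in this construction involves $\Omega$.

Let $f=G_\Omega\rho\in\mathcal F(\Omega)$, and consider a quadruple with $P\subset\Omega$ and $\bar\Omega\setminus P\subset E$. Write $f=f_1+f_2$, where $f_1=G_P(\rho1_P)$. Then $f_2$ is harmonic on $P$ and zero off $\bar\Omega$, so $f_2\in\mathcal M(E)$ by Lemma 1. Some $b\in\mathcal N_m$ therefore has $\mathbb E\|\mathbf f_2-\mathbf b\|_n^2\le\delta^2/|\Omega|$. Also
$$\|(I-\mathbf A_m)\mathbf f_1\|_n^2\le\sup_{t\ge0}t\{1-w(t/\lambda)\}^2=\lambda .$$
Hence (5) gives
$$\mathcal R(\hat{\mathbf f},\Omega)\le\big(\sqrt\lambda+\delta|\Omega|^{-1/2}\big)^2+n^{-1}\mathbb E\,{\rm tr}(\mathbf A_m^2)+Cn^{-1}(m+\log|\mathcal N_m|).$$
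The first quadruple and Lemma 2 prove part 1. For any other fixed quadruple of this kind, (4) and Lemma 2 give
$$\limsup n^{2/3}\mathcal R(\hat{\mathbf f},\Omega)\le\big(\sqrt q+r|\Omega|^{-1/2}\big)^2+\frac a{3\sqrt q}+\frac{C|E|^{1/2}}r .$$
If $|\partial\Omega|=0$, we can choose $P$ so that the compact set $\bar\Omega\setminus P$, and hence $E$, has arbitrarily small area. Let $|E|\to0$, then let $r\to0$, and minimize over $q$. Theorem 1 supplies the matching lower bound. □

**Remarks.**

1. Part 1 is uniform in the length of the coast and the number of islands. The convergence in part 2 is not claimed to be uniform over regions.
2. The estimator does not try to find the coast. It uses a coarse polygon $P$ and absorbs everything else into the offset $b$.

# 5 Comparison with linear smoothers

A blind linear smoother is $\mathbf A\mathbf z$, where the matrix $\mathbf A$ is any measurable function of the locations. Let $\mathcal D_k$ be the class of connected regions with area at least $1/2$ and at most $k$ islands, and let
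$$L_n(k)=\inf_{\mathbf A}\sup_{\Omega\in\mathcal D_k}\mathcal R(\mathbf A\mathbf z,\Omega).$$

For $k=0$ we need a constant from conformal mapping. The universal integral means spectrum (see Makarov, 1999) is
$$\beta(s)=\sup_\varphi\limsup_{r\uparrow1}\frac{\log\int_0^{2\pi}|\varphi'(re^{i\theta})|^sd\theta}{\log\{1/(1-r)\}},$$
where $\varphi$ ranges over the univalent functions on the unit disc. It is finite, convex and non-negative, with $\beta(0)=0$. There is thus a unique $\tau_*\in(0,1]$ with $\tau_*+\beta(-\tau_*)=1$.

**Theorem 3 (Blind linear smoothing).** As $n\to\infty$, uniformly in $1\le k\le\infty$,
$$L_n(k)\asymp\frac{\sqrt{\min(k,\log n)}}{\sqrt n\,\log n},$$
while
$$L_n(0)=n^{-\alpha+o(1)},\qquad \alpha=\frac{2+\tau_*}{4+\tau_*}.$$
A thin plate spline attains these rates. The lower bounds also hold for every blind penalized least squares smoother with a single quadratic penalty, even if its smoothing parameter is chosen using both $\mathbf z$ and $f$.

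The proof uses the following lemma, which is established in section 6. Let $\mathcal F_k$ be the union of the $\mathcal F(\Omega)$ over *all* regions with at most $k$ islands, and let $\omega_k(R)=\min(k,\log R)/\log^2R$.

**Lemma 3 (High frequencies).**

1. For large $R$, $\sup_{f\in\mathcal F_k}\eta_R(f)\asymp R^{-2}\omega_k(R)$, uniformly in $1\le k\le\infty$.
2. If $0<\tau<\tau_*$, then $\eta_R(f)\le C_\tau R^{-2-\tau}$ for all $f\in\mathcal F_0$ and $R\ge1$. For every $\varepsilon>0$ and all sufficiently small $t$, some $f\in\mathcal F_0$ and some $R\in[t^{-1+\varepsilon},t^{-1-\varepsilon}]$ satisfy $\eta_R(f)\ge t^{2+\tau_*+\varepsilon}$.

*Proof of Theorem 3. Upper bounds.* The thin plate spline minimizes $\|\mathbf z-\mathbf g\|_n^2+R^{-4}\int_{\mathbb R^2}|\nabla^2g|^2$, where $\nabla^2g$ is the Hessian. Its squared bias is at most the noise-free objective at any $g$. Take for $g$ the part of $f$ with frequencies below $R$. The density of the locations is at most 2, so the expected squared bias is at most
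$$CR^{-4}+C\sum_{r=1,2,4,\ldots}\min\{1,(r/R)^4\}\,\eta_r(f).$$

On functions orthogonal to planes in $L^2(Q)$, the form $\mathbb E g(x_1)^2$ has eigenvalues $O(j^{-2})$ relative to the penalty integral, by piecewise linear approximation. The planes add at most 3 to the trace of the smoother. Jensen's inequality for the concave function $\Sigma\mapsto{\rm tr}\{\Sigma(\Sigma+R^{-4})^{-1}\}$ therefore bounds the expected variance by $CR^2/n$. Now use Lemma 3, with $R^4=n\omega_k(n)$ if $k\ge1$, and with $R^{4+\tau_*}=n$ if $k=0$.

*Making the land thin.* For the lower bounds we may take the $x_i$ to be uniform on $Q$, and allow any $f=G_\Omega\rho\in\mathcal F_k$. To see this, consider the closed dyadic squares of side $2^{-j}$ not contained in $\Omega$, and let $P$ be the complement of their union. Then $G_P(\rho1_P)\to f$ in $L^2$ as $j\to\infty$.

These squares cover $\mathbb R^2\setminus\Omega$, and each of them meets it. Deleting just their *edges* from $Q$ thus leaves a region of area 1 with at most $k$ islands, and $P$ is a union of its components. Successively opening short gaps in edges that separate different components makes this region connected without creating islands. As the gaps shrink to points, which have zero capacity, the solution with load $\rho1_P$ tends to $G_P(\rho1_P)$. So $f$ is an almost everywhere limit of functions belonging to regions in $\mathcal D_k$ of area 1. Fatou's lemma transfers lower bounds from $f$ to these functions.

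*Distance from subspaces.* Suppose that $n$ is large, and that $f_0\in\mathcal F_k$ and $R\in[n^{1/6},n^{1/3}]$ satisfy
$$\eta:=\eta_R(f_0)\ge C_0R^2/n,\qquad\int_{|\xi|\ge R/4}|\tilde f_0|^2\le\Lambda\eta,\qquad1\le\Lambda\le R,\tag{6}$$
for a large constant $C_0$. Put $N=\lfloor c_0R^2/\Lambda\rfloor$ for a small constant $c_0$. We show that the worst case risk is at least $cN/n$.

Let $x_0$ be the centre of $Q$, and draw the true function as
$$f(x)=sf_0\{x_0+O(x-y)/s\}.$$
Here $s$ is uniform on $[1/8,1/4]$, $O$ is a uniform rotation, and $y$ is uniform on the central square of side $1/4$. They are independent of each other and of the locations. This transformation preserves $\|\rho\|$, so $f\in\mathcal F_k$.

Let $\psi(x)=R^2\psi_1(Rx)$ be a radial kernel whose smooth Fourier multiplier lies in $[0,1]$, equals 1 for $4R\le|\xi|\le16R$, and vanishes outside $2R\le|\xi|\le32R$. Then $h=\psi*f$ always satisfies $\|h\|^2\ge c\eta$. For $\xi$ in the latter annulus, $sO\xi$ has density at most $CR^{-2}$ and modulus at least $R/4$. So $\mathbb E|\tilde h(\xi)|^2\le C\Lambda\eta R^{-2}$. Extend the integral over $y$ to the whole plane and use Plancherel's theorem. For every unit vector $v\in L^2$ this gives
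$$\mathbb E\langle h,v\rangle^2\le C\Lambda\eta R^{-2}.$$
By Markov's inequality, for $c_0$ small, $h$ is at distance at least $c\sqrt\eta$ from any given subspace of dimension at most $N$, with probability at least 0.9.

Define $T\mathbf v=n^{-1}\sum_iv_i\psi(\cdot-x_i)$. Given $f$, the function $T\mathbf f$ has mean $h$, and $\mathbb E\|T\mathbf f-h\|^2\le CR^2/n\le C\eta/C_0$. With probability tending to one, every grid square of side $1/R$ contains at most $2n/R^2$ locations. Since $|\psi*\psi(x)|\le CR^2(1+R|x|)^{-3}$, Schur's test then gives $\|T\mathbf v\|\le C\|\mathbf v\|_n$.

Now let $V\subset\mathbb R^n$ have dimension at most $N$ and depend only on the locations. Applying the preceding bounds to the subspace $TV$, with $C_0$ large, we obtain
$$\Pr\Big(\inf_{\mathbf v\in V}\|\mathbf f-\mathbf v\|_n^2\ge c\eta\Big)\ge\frac12 .\tag{7}$$

*Linear smoothers.* If ${\rm tr}(\mathbf A^{\rm T}\mathbf A)\ge N/4$, the conditional variance is at least $N/(4n)$. Otherwise $\mathbf A=\mathbf A_1+\mathbf A_2$, where $\mathbf A_1$ has rank at most $N$ and $\|\mathbf A_2\|_{\rm op}\le1/2$. Let $V$ be the range of $(I-\mathbf A_2)^{-1}\mathbf A_1$. Since
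$$(I-\mathbf A)\mathbf f=(I-\mathbf A_2)\{\mathbf f-(I-\mathbf A_2)^{-1}\mathbf A_1\mathbf f\},$$
the bias is at least half the distance from $\mathbf f$ to $V$. By (6) and (7), the risk averaged over $f$ is at least $cN/n$.

*Selected smoothing parameters.* The matrices $\mathbf A_\lambda$ of a single penalty smoother share orthonormal eigenvectors. Their eigenvalues are $1/(1+\lambda d_j)$, with $0\le d_1\le\cdots\le d_n\le\infty$. Let $V$ be spanned by the first $N$ eigenvectors. For each $\lambda$, either the first $N$ eigenvalues are at least $1/2$, or all the others are at most $1/2$. On the event in (7), $\mathbf Y_\lambda=\mathbf A_\lambda\mathbf z-\mathbf f$ therefore has $\mathbb E_\epsilon|\mathbf Y_\lambda|^2\ge cN$ for every $\lambda$, where $\mathbb E_\epsilon$ averages over the noise alone.

Direct Gaussian integration gives
$$\mathbb E_\epsilon\exp(-|\mathbf Y_\lambda|^2/2)\le\exp(-\mathbb E_\epsilon|\mathbf Y_\lambda|^2/4).$$
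So $|\mathbf Y_\lambda|^2\le cN/4$ has conditional probability at most $e^{-cN/8}$. By monotonicity of the eigenvalues, $O(n^2)$ values of $\lambda$ approximate every $\mathbf A_\lambda$ to within $1/n$ in operator norm. Also $|\mathbf z|=O_p(\sqrt n)$ and $N\ge cn^{1/6}$. A union bound gives $\mathbb E\inf_\lambda\|\mathbf Y_\lambda\|_n^2\ge cN/n$.

*Choice of $R$.* For $k\ge1$, take $R=c\{n\omega_k(n)\}^{1/4}$ with $c$ small. Lemma 3 gives (6) with $\Lambda$ bounded, and $N/n\asymp\{\omega_k(n)/n\}^{1/2}$. For $k=0$, use Lemma 3 with $t=n^{-1/(4+\tau_*+4\varepsilon)}$. Then (6) holds with $\Lambda=n^{O(\varepsilon)}$, and $N/n\ge n^{-\alpha-O(\varepsilon)}$. □

**Remarks.**

1. The value of $\tau_*$ is not known, but it can be bracketed. OpenAI (2026) shows that $\beta(-1)<1/4$, so convexity gives $\tau_*>4/5$. Corollary 1.9 of Gwynne, Miller and Sun (2018), applied to SLE$_4$, gives $\beta(-\tau)\ge\tau+4-4\sqrt{1+\tau/2}$ for $0\le\tau\le1$. So $\tau_*\le\sqrt2-1/2$, and $0.583<\alpha<0.594$. These two results are used only for this numerical range.
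2. Theorems 1 and 2 give risk $O(n^{-2/3})$ uniformly over $\mathcal D_\infty$. With islands, a blind linear smoother therefore loses a factor $n^{1/6}$, up to logarithms. The hardest region may depend on $n$.

# 6 The hardest regions

This section proves Lemma 3. For its upper bounds it suffices to treat $u=G_\Omega\rho$ with $\rho\ge0$.

We use one consequence of Beurling's projection theorem (see Garnett and Marshall, 2005). Suppose that $x_0$ lies in a component of $\mathbb R^2\setminus\Omega$ which is not contained in $D=D(x_0,r)$. Then
$$u(x)\le C(|x-x_0|/r)^{1/2}\sup_Du+Cr\|\rho1_D\|,\qquad x\in D.\tag{8}$$
The second term bounds $G_{\Omega\cap D}(\rho1_D)$. Beurling's theorem bounds the harmonic remainder by the first.

## 6.1 A chain of small islands

For the upper bound, consider a grid of small side $t$. If a square meets a component of the complement with diameter at least $4\sqrt t$, then (8) with $r=\sqrt t$, followed by (1), gives $\nu(S)\le Ct^{1/4}$. By (1), each smaller island has mass at most $C/\log(1/t)$, and so does each square. The total mass is at most 1, so
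$$\Theta(t)\le Ct^{1/4}+\frac C{\log(1/t)}\min\Big\{1,\frac k{\log(1/t)}\Big\}\le C\omega_k(1/t).$$
Now apply (2).

For the lower bound, let $h\ge0$ be smooth, equal to 1 within distance 0.3 of the centre of $Q$, and positive exactly on the concentric open disc of radius 0.4. Let $\Gamma(x)=\chi(|x|)\log(1/|x|)$, where $\chi$ is a smooth cut-off equal to 1 near zero and to 0 beyond 0.1. Put $l=\min(k,\lfloor\log R\rfloor)$. Place points $y_1,\ldots,y_l$ along a ray from the centre of $Q$, starting there, at spacing $0.1/l$. Define
$$F=h-\frac{c_1}{\log R}\sum_{i=1}^l\Gamma(\cdot-y_i),\qquad f=c_2\max(F,0),\qquad\Omega=\{F>0\}.$$

If $y_j$ is the point nearest to $x$, then
$$\sum_{i\ne j}\Gamma(x-y_i)\le\sum_{i\ne j}\log(20l/|i-j|)\le Cl.$$
For small $c_1$, these terms reduce $F$ by at most $1/2$. Hence $F$ is positive wherever $h$ is, except within distance $R^{-1/(2c_1)}$ of the $y_j$. In each such small disc, $F$ increases along rays from $y_j$, because the gradients of the other kernels sum to $O(l^2)$. So $\Omega$ has exactly $l$ islands. Since $|\Delta F|\le C$ on $\Omega$, a small constant $c_2$ gives $f\in\mathcal F(\Omega)$.

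For small $c_1$ we have $\|f-c_2F\|=O(R^{-2})$. The transform $\tilde h$ decays rapidly, while $|\xi|^2|\tilde\Gamma(\xi)|$ tends to a positive constant. The mean of $|\sum_je^{i\xi\cdot y_j}|^2$ over $R\le|\xi|\le2R$ is $l+O\{l^2(l/R)^{1/2}\}\ge l/2$. Therefore $\eta_R(f)\ge clR^{-2}/\log^2R$, which proves part 1.

## 6.2 A coast without islands

Let $d(x)$ be the distance from $x$ to $\partial\Omega$, and let $U_t=\{x\in\Omega:d(x)<t\}$. For $u=G_\Omega\rho$ define
$$W_t(u)=\int_{U_t}(t^{-2}u^2+t^2\rho^2).$$
Let $M(t)$ be the supremum of $W_t(u)$ over regions without islands and $\|\rho\|\le1$. The appendix proves that
$$M(t)=t^{\tau_*+o(1)}\qquad(t\to0).\tag{9}$$
By (1) and the Cauchy–Schwarz inequality, $\Theta(t)\le CW_{3t}(u)$. With (2) this gives the upper bound in part 2.

For the lower bound, (9) supplies functions with $\int_{U_{t/2}}u^2\ge t^{2+\tau_*+o(1)}$. Replacing $\rho$ by $|\rho|$, we may suppose that $\rho\ge0$. Let $\Phi$ be the uniform density on $D(0,3t)$ minus the uniform density on $D(0,\gamma t)$, for a small constant $\gamma$.

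Fix $x_0\in\partial\Omega$ and $x\in D(x_0,\gamma t)$. Put $b=\sup_{D(x_0,t)}u$ and $e=t\|\rho1_{D(x_0,2t)}\|$. Since $\Delta u\ge-\rho$, the sub-mean value inequality on discs of radius $t$ shows that the mean of $u$ over $D(x,3t)$ is at least $b/9-Ce$. By (8), its mean over $D(x,\gamma t)$ is at most $C\sqrt\gamma\,b+Ce$. For small $\gamma$ we conclude that
$$b\le18\,\Phi*u(x)+Ce .$$

Square this, integrate over $x$, and sum over a maximal $t/2$-separated set of points $x_0\in\partial\Omega$. As $\Phi$ is radial with integral zero, $|\tilde\Phi(\xi)|\le C\min(1,t^2|\xi|^2)$. Hence
$$\int_{U_{t/2}}u^2\le C\|\Phi*u\|^2+Ct^4\le C\sum_{R=1,2,4,\ldots}\min\{1,(tR)^4\}\,\eta_R(u)+Ct^4 .$$
We may assume that $\varepsilon$ is small. By the upper bound with $\tau=\tau_*-\varepsilon/2$, the terms with $R\notin[t^{-1+\varepsilon},t^{-1-\varepsilon}]$ total $O(t^{2+\tau_*+\varepsilon/2})$, which is negligible. Only $O(\log(1/t))$ terms remain, so one of them exceeds $t^{2+\tau_*+\varepsilon}$. This completes the proof of Lemma 3. □

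# 7 Discussion

Wood et al. (2008) require a smoother that can be written as a basis with quadratic penalties. Theorem 3 shows that, in this setting, their use of the boundary is essential: no blind choice of basis and single penalty recovers the soap film's rate, however it is tuned. Theorem 2 shows that the need for a map comes from that requirement. Once it is dropped, the data supply all the geometric information needed for first order minimax performance.

The restriction to zero boundary values matters. Suppose that $Q$ is cut into many more than $n^2$ equal ponds, each held at level 0 or 1 by an independent coin toss. The penalty is zero, but a blind estimator must essentially estimate each $f(x_i)$ from $z_i$ alone. Our results therefore say nothing against using the boundary when the two shores of a peninsula can take different values.

We have not shown that the constant in Theorem 2 can be attained cheaply, since the construction aggregates exponentially many candidates. Nor does Theorem 3 cover the data-driven selection of many smoothing parameters.

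# Appendix. The boundary layer exponent

This appendix proves (9). Hardy's inequality alone gives the exponent $1/2$ in such boundary estimates (Davies, 2000). The relation between moments of harmonic measure and integral means is developed by Makarov (1999), and sums like $\Theta(t)$ also govern the Robin problem studied by David et al. (2025). Constants here may depend on $\tau$.

**Uniform integral means.** For $\varphi$ univalent on the unit disc $\mathbb D$, put
$$I_\tau(\varphi)=\int_{\mathbb D}\{(1-|w|)|\varphi'(w)|\}^{-\tau}dA(w).$$
Let $\mathcal S$ be the compact class of such maps with $\varphi(0)=0$ and $\varphi'(0)=1$. Integral means increase with the radius. So, by the definition of $\tau_*$, $I_\tau$ is finite throughout $\mathcal S$ if $0<\tau<\tau_*$, and is infinite somewhere on $\mathcal S$ if $\tau>\tau_*$. We show that the first statement holds uniformly, and that the second holds for a bounded map.

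Any $\varphi\in\mathcal S$ omits points $p_1,p_2$ of moduli 1 and 2. Let $s_i=\sqrt{\varphi-p_i}$ and $\varphi_i=1/\{s_i+s_i(0)\}$. By Koebe's theorem, $s_i$ covers $D(s_i(0),1/12)$, and so omits $D(-s_i(0),1/12)$. Thus $\varphi_i$ is univalent, with
$$|\varphi_i|\le12,\qquad|\varphi_i'(0)|\ge1/24,\qquad|\varphi_i'|\le72|\varphi'|\,|\varphi-p_i|^{-1/2}.$$
At each point one of the $|\varphi-p_i|$ is at least $1/2$, so $I_\tau(\varphi)\le C\{I_\tau(\varphi_1)+I_\tau(\varphi_2)\}$. This proves the claim about bounded maps. It also reduces uniformity to the univalent maps $\chi:\mathbb D\to\mathbb D$ with $\chi(0)=0$ and $\chi'(0)\ge c$.

Let $\tau<\tau_*$. The functional $I_\tau$ is lower semicontinuous, so by Baire's theorem it is bounded on a non-empty open subset of $\mathcal S$. This subset contains a map $\varphi_0$ which is analytic on the closed disc. The root transforms $\chi_m(w)=\chi(w^m)^{1/m}$ are univalent self-maps of $\mathbb D$ with $\chi_m'(0)\ge c^{1/m}$. They therefore tend locally uniformly to the identity, uniformly in $\chi$. For one fixed $m$, all the maps $\varphi_0\circ\chi_m/\chi_m'(0)$ lie in the open subset. Their derivatives are at most $C|\chi'(w^m)|$, because $|\chi(\zeta)/\zeta|\ge c/4$. The substitution $\zeta=w^m$ now gives $I_\tau(\chi)\le C$. Hence
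$$I_\tau(\varphi)\le C|\varphi'(0)|^{-\tau}\quad\text{for every univalent }\varphi\text{ and }0<\tau<\tau_*.\tag{10}$$

**Existence of an exponent.** For $t\le1$, let $m(t)\le t^{-2}$ be the least constant such that $W_t(u)\le m(t)W_1(u)$ for all bounded open sets with connected complement and all $\rho$. Scaling gives $W_{st}\le m(s)W_t$, so $m$ is submultiplicative. By Fekete's lemma, $\tau_0=\lim_{t\to0}\log m(t)/\log t$ exists, although it might a priori be $+\infty$.

Clearly $M(t)\le Cm(t)$. For the converse, let $t\le1/8$, and take a smooth partition of unity $\phi_j$ subordinate to a regular cover by open squares $Q_j$ of side $1/4$. Each set $\Omega\cap Q_j$ has connected complement and can be translated into $Q$. Sum over the squares meeting $U_t$, and use Caccioppoli's inequality:
$$W_t(u)\le CM(t)\sum_j\int_{\Omega\cap Q_j}|\Delta(\phi_ju)|^2\le CM(t)\int_{U_{1/2}}(u^2+|\nabla u|^2+\rho^2)\le CM(t)W_1(u).$$
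So $M\asymp m$, and it remains to show that $\tau_0=\tau_*$.

**The exponent is at most $\tau_*$.** Let $0<\tau<\tau_0$, and let $\varphi$ be bounded and univalent. Put $u=G_{\varphi(\mathbb D)}1$. Summing over dyadic layers gives $\int u^2d^{-2-\tau}<\infty$. The function $u\circ\varphi$ is positive and superharmonic, so it is bounded below by a positive multiple of $1-|w|$. Koebe's theorem gives $d\{\varphi(w)\}\asymp(1-|w|)|\varphi'(w)|$. Changing variables shows that $I_\tau(\varphi)<\infty$. Since $\varphi$ was arbitrary, $\tau\le\tau_*$.

**The exponent is at least $\tau_*$.** Let $0<\tau<\tau_*$ and $t\le s/2$. Split $u=u_1+u_2$ according to the parts of $\rho$ outside and inside $U_s$.

Suppose that $d(y)\ge s$, and let $\varphi$ map $\mathbb D$ conformally onto the component containing $y$, with $\varphi(0)=y$. Then $|\varphi'(0)|\ge s$. On $\varphi^{-1}(U_t)$, Koebe's estimates give $|w|\ge c$ and $(1-|w|)|\varphi'(w)|\le4t$. By conformal invariance of the Green function and (10),
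$$\int_{U_t}G_\Omega(x,y)^2dx\le C\int_{\varphi^{-1}(U_t)}(1-|w|)^2|\varphi'(w)|^2dA\le Ct^{2+\tau}s^{-\tau}.$$
The Cauchy–Schwarz inequality then gives $W_t(u_1)\le C(t/s)^\tau$.

On simply connected planar domains, $\|v/d\|\le4\|\nabla v\|$ for $v\in H_0^1$ (Ancona, 1986). Thus $\|\nabla u_2\|^2=\int_{U_s}\rho u_2\le4s\|\nabla u_2\|$, and a second application gives $W_s(u_2)\le Cs^2$. Combining the two parts,
$$M(t)\le C(t/s)^\tau+Cs^2m(t/s).$$
Taking $s=t^\varepsilon$ yields
$$\tau_0\ge\min\{(1-\varepsilon)\tau,\ 2\varepsilon+(1-\varepsilon)\tau_0\}.$$
Since $\tau_0\le1$, the second entry exceeds $\tau_0$. So $\tau_0\ge(1-\varepsilon)\tau$, and letting $\varepsilon\to0$ and $\tau\uparrow\tau_*$ proves (9). □
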